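\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof that Assigning Different-Sized Inputs\\ in MapReduce is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{mapping schema} sends inputs of various sizes to reducers of a common capacity so that prescribed pairs of inputs share a reducer. Afrati, Dolev, Korach, Sharma, and Ullman proved that it is NP-hard to decide whether $z$ reducers suffice: for every fixed $z\geq 3$ when all pairs must meet, and for every fixed $z\geq 2$ when all pairs across two lists must meet. Their proof for all pairs bounds the number of copies of every input and then balances these bounds against the total capacity of the reducers. We give a direct proof from the partition problem that needs neither step. We keep their big input and add two inputs that cannot both share a reducer with it. The reducer where these two meet omits the big input, and a partition can be read off from the other reducers. The same instance serves for two lists. The same idea shows that both problems are strongly NP-hard when the number of reducers, or a bound on the communication cost, is part of the instance.
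\end{abstract}

\noindent\textbf{Keywords:} MapReduce, mapping schema, reducer capacity, NP-hardness, bin packing.

\section{Introduction}
\label{sec:intro}
In a MapReduce computation~\cite{DG04}, mappers distribute copies of the inputs among reducers, and each reducer works only with what it receives. An output that depends on two inputs can therefore be produced only if some reducer receives both. We then say that the two inputs \emph{meet}.

\head{Reducer Capacity and Communication Cost.} Every input has a size, and a reducer may receive inputs of total size at most $q$, its \emph{capacity}. When the data do not fit in one reducer, inputs may have to be copied. The total size of all the copies sent is the \emph{communication cost}.

\head{Motivating Examples.} The following two applications are among those in~\cite{ADKSU16}.

\begin{example}
\emph{Similarity join.} To compare documents under an arbitrary similarity measure, every two documents must meet. The size of an input is the length of the document.
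\end{example}

\begin{example}
\emph{Skew join.} When two relations are joined, every tuple of the first that carries a given join value must meet every tuple of the second that carries it. For a frequent value, these tuples overflow a single reducer.
\end{example}

\head{Problem Statements.} The examples lead to the two problems of Afrati, Dolev, Korach, Sharma, and Ullman~\cite{ADKSU16}.
\begin{description}
\item[\emph{All-to-All (A2A).}] Every two inputs of one list must meet.
\item[\emph{X-to-Y (X2Y).}] Every input of a list $X$ must meet every input of a list $Y$.
\end{description}
Their main hardness theorem states that deciding whether $z$ reducers suffice for A2A is NP-hard for every $z\geq3$. Its companion states the same for X2Y and every $z\geq2$.

\head{Outline and Contribution.} We give a simpler proof of the A2A theorem for the full range of $z$.
\begin{itemize}
\item Section~\ref{sec:model} defines the two decision problems.
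\item Section~\ref{sec:hard} proves the A2A theorem, using only the NP-hardness of the partition problem. The inequality $2t+2t>3t$ takes the place of the counting argument of~\cite{ADKSU16}. The X2Y theorem follows from the same instance.
\item Section~\ref{sec:cost}, which is not needed for these theorems, applies the idea to bin packing. Both theorems remain true for pairwise distinct sizes, and minimizing either the number of reducers or the communication cost is strongly NP-hard.
\end{itemize}

\head{Related Work.} Afrati, Das Sarma, Salihoglu, and Ullman~\cite{ASSU13} studied mapping schemas for inputs of equal size, and~\cite{ADKSU16} extended the model to different sizes. Bermond et al.~\cite{BCC16} let an arbitrary graph prescribe the pairs that must meet. Their results include strong NP-hardness for paths and for unweighted trees, and an improved approximation algorithm for complete graphs, which is the A2A case.

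The closest work, and the only earlier proof of the A2A theorem that we know, is~\cite[Appendix~A]{ADKSU16}. Our reduction is a modification of the one given there. From it we take the use of the partition problem, a big input, inputs that fill the surplus reducers, and one reducer that holds everything except the big input. Adding two numbers that are too large to go together is also an old device, familiar from Karp's reduction of knapsack to partition~\cite{Karp72}. Our contribution is to use such a pair to exclude the big input from a reducer, which makes the counting in~\cite{ADKSU16} unnecessary. We claim no priority for the by-products in Section~\ref{sec:cost}.

\section{Mapping Schemas}
\label{sec:model}
Sizes and capacities are positive integers, written in binary. Two inputs may have the same size. We identify a reducer with the set of inputs that it holds, which may be empty. Its \emph{load} is the total size of these inputs, and its \emph{room} is $q$ minus its load.

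\head{Mapping Schema.} A mapping schema is a list of reducers, each of load at most $q$, in which all the required pairs meet. Its communication cost is the sum of the loads.

\head{The \emph{A2A Mapping Schema Problem}.} Given a list of at least two inputs, their sizes, and a capacity $q$, decide whether there is a mapping schema with $z$ reducers in which every two inputs meet.

\head{The \emph{X2Y Mapping Schema Problem}.} Given disjoint nonempty lists $X$ and $Y$, the sizes of their inputs, and a capacity $q$, decide whether there is a mapping schema with $z$ reducers in which every input of $X$ meets every input of $Y$.

\section{Intractability of the Mapping Schema Problems}
\label{sec:hard}
We reduce from the \emph{partition problem}, which is NP-hard~\cite{Karp72,GJ79}: given positive integers $a_1,\ldots,a_n$ with even sum $2t$, decide whether some of them have sum $t$.

\subsection{NP-hardness of the \emph{A2A Mapping Schema Problem}}
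As noted in~\cite{ADKSU16}, one or two reducers suffice exactly when all the inputs fit in a single reducer. Every larger number of reducers gives a hard problem.

\begin{theorem}[{\cite[Theorem~3.1]{ADKSU16}}]
\label{th:a2a}
For every fixed $z\geq3$, the A2A mapping schema problem with $z$ reducers is NP-hard.
\end{theorem}

\begin{proof}
Take an instance of the partition problem and put $k=z-1\geq 2$. Let $X$ consist of $n$ \emph{original inputs} of sizes $a_1,\ldots,a_n$, two \emph{anchors} $g_1,g_2$ of size $2t$, and $k-2$ further anchors $g_3,\ldots,g_k$ of size $3t$. Let $q=3kt$, the total size of $X$, and add a \emph{big input} $h$ of size $q-3t$. This takes polynomial time. The big input leaves room $3t$, and $2t+2t>3t$, so
\begin{equation}
\text{no reducer can hold $h$ and two anchors.}\tag{$*$}\label{eq:key}
\end{equation}

Suppose that the original inputs split into sets $S_1$ and $S_2$, each of total size $t$. The $z$ reducers
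\begin{equation}
\{h,g_1\}\cup S_1,\qquad \{h,g_2\}\cup S_2,\qquad \{h,g_j\}\ \ (3\leq j\leq k),\qquad X
\label{eq:schema}
\end{equation}
all have load $q$. The big input meets every other input in the first $k$ of them, and all remaining pairs meet in the last.

Conversely, take a mapping schema with $z=k+1$ reducers. By~\eqref{eq:key}, the big input meets $g_1,\ldots,g_k$ in $k$ different reducers $R_1,\ldots,R_k$, and it is absent from a reducer where $g_1$ meets $g_2$. Hence $R_1,\ldots,R_k$ are the only reducers that hold $h$, and every original input lies in one of them. The pair $h,g_j$ leaves room $t$ in $R_j$ for $j\leq2$, and no room for $j\geq3$. So the original inputs, of total size $2t$, are covered by two sets of total size at most $t$ each. Each of these sets therefore has total size exactly $t$.
\end{proof}

\begin{example}
For the numbers $1,1,2$ and $z=4$, the anchors have sizes $4,4,6$, the big input has size $12$, and $q=18$. Listed by sizes, the reducers in~\eqref{eq:schema} are $(12,4,1,1)$, $(12,4,2)$, $(12,6)$, and $(1,1,2,4,4,6)$.
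\end{example}

\head{Comparison with the Earlier Proof.} In both proofs, the crux is that the big input misses a reducer. The instance of~\cite{ADKSU16} has $z-3$ extra inputs of size $t$, a big input of size $(z-2)t$, and $q=(z-1)t$. The proof there shows that
\begin{enumerate}
\item every input has at least two copies;
\item the big input has at least $z-1$ copies;
\item these copies exhaust the total capacity, since
\[
2\cdot 2t+2(z-3)t+(z-1)(z-2)t=zq,
\]
so that both bounds hold with equality.
\end{enumerate}
Our proof replaces this argument by a look at one reducer, the one where $g_1$ meets $g_2$. It never counts the copies of an original input or adds up the loads of different reducers. Nor does it need a tuned capacity: it works for any $q\geq3kt$, with $h$ of size $q-3t$.

\subsection{NP-hardness of the \emph{X2Y Mapping Schema Problem}}
One reducer suffices exactly when both lists fit in it together. For more reducers, the proof in~\cite{ADKSU16} is already direct. We record that the instance above covers this case as well.

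\begin{theorem}[{\cite[Theorem~3.2]{ADKSU16}}]
\label{th:x2y}
For every fixed $z\geq2$, the X2Y mapping schema problem with $z$ reducers is NP-hard.
\end{theorem}

\begin{proof}
Construct $X$, $h$, and $q$ as above with $k=z$, and put $Y=\{h\}$. Given a partition, the first $k$ reducers in~\eqref{eq:schema} form a mapping schema. Conversely, in a mapping schema with $k$ reducers, \eqref{eq:key} forces each reducer to hold $h$ and its own anchor. The original inputs must then lie in the reducers of $g_1$ and $g_2$, which have room $t$ each for them. This gives a partition as before.
\end{proof}

\section{Bin Packing and the Communication Cost}
\label{sec:cost}
Theorems~\ref{th:a2a} and~\ref{th:x2y} concern the number of reducers, whereas~\cite{ADKSU16} calls a mapping schema \emph{optimal} when its communication cost is minimum. The following general form of our argument covers both measures.

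\begin{theorem}
\label{th:bins}
Let $B$ be a positive integer, and let $X$ be a list of inputs of total size $s$, some two of which have total size greater than $B$. Add an input $h$ of size $2s$, and put $q=2s+B$ and $Y=\{h\}$. For every integer $k\geq1$, the following are equivalent:
\begin{enumerate}
\item[(a)] $X$ can be packed in $k$ bins of size $B$;
\item[(b)] $X\cup Y$ has an A2A mapping schema with $k+1$ reducers;
\item[(c)] $X,Y$ have an X2Y mapping schema with $k$ reducers;
\item[(d)] $X\cup Y$ has an A2A mapping schema of communication cost at most $2s(k+1)$;
\item[(e)] $X,Y$ have an X2Y mapping schema of communication cost at most $2s(k+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). Adding $h$ to each bin gives an X2Y mapping schema with $k$ reducers and cost $2sk+s$. One more reducer, holding $X$, turns it into an A2A mapping schema of cost $2sk+2s$. This proves (b)--(e).

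Conversely, each of (b)--(e) places $h$ in at most $k$ reducers. In (b), a reducer where the two special inputs meet has no room for $h$. In (c), there are only $k$ reducers. In (d) and (e), $k+1$ copies of $h$ would leave no budget for $X$. The reducers that hold $h$ cover $X$, and each holds a part of $X$ of total size at most $B$. Deleting $h$ and all repeated copies gives (a).
\end{proof}

A problem is \emph{strongly NP-hard} if it remains NP-hard when all numbers are written in unary.

\begin{corollary}
\label{cor:more}
\begin{enumerate}
\item[(i)] For both A2A and X2Y, it is strongly NP-hard to decide whether there is a mapping schema with $z$ reducers, when $z$ is part of the instance. The same holds for deciding whether there is one of communication cost at most $c$, when $c$ is part of the instance and the number of reducers is unrestricted.
\item[(ii)] Theorems~\ref{th:a2a} and~\ref{th:x2y} remain true when the input sizes are pairwise distinct.
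\end{enumerate}
\end{corollary}

Appendix~\ref{app:proof} gives the routine deduction.

\section{Conclusion}
Two inputs that cannot join the big input together must meet in a reducer without it. Once that reducer is set aside, the A2A instance is a packing problem in the room that the big input leaves. This observation proves NP-hardness for every fixed $z\geq3$. The argument relies on the big input, so it says nothing about instances in which every input is much smaller than $q$.

\appendix
\section{Proof of Corollary~\ref{cor:more}}
\label{app:proof}
(i) The \emph{bin packing problem} asks whether a nonempty list of positive integers can be split into at most $k$ parts, each of sum at most $B$. It is strongly NP-hard when $k$ and $B$ are part of the instance~\cite[Problem~SR1]{GJ79}. Add one item of size $B$ and increase $k$ by one. The new item fills a bin by itself, so the answer is unchanged. The new item and any old item have total size greater than $B$, so Theorem~\ref{th:bins} applies. All the numbers that it produces are polynomially bounded in the unary length of the given instance.

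\medskip\noindent
(ii) Take the list $X$ of Section~\ref{sec:hard}, with $k=z-1$ for A2A and $k=z$ for X2Y, and let $B=3t$. In a packing into $k$ bins of size $B$, the anchors take one bin each and leave room $t,t,0,\ldots,0$. Thus such a packing exists exactly when a partition exists.

Let $w_1,\ldots,w_m$ be the sizes in $X$, and put
\[
M=m^2+1,\qquad w_i'=Mw_i+i,\qquad B'=MB+m^2.
\]
A subset of old size at most $B$ has new size at most $B'$, and a subset of old size at least $B+1$ has new size at least $MB+M>B'$. So the same subsets fit in a bin as before. In particular, $g_1$ and $g_2$ still do not fit together. Apply Theorem~\ref{th:bins} to the new sizes and $B'$. The sizes $w_i'$ are distinct modulo $M$, and the added input is larger than all of them. \qed

\end{document}
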